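\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\calH}{\mathcal{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}

\begin{document}
\title{A Direct Proof of the Bound on the Optimal Amount of Experimentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
2020 Mathematics Subject Classification: 62C10, 62L05, 93E35.

\begin{abstract}
We give a direct proof of the bound of Rosenberg, Solan and Vieille on how
much an optimal decision rule experiments. It consists of one comparison
between decision rules and one geometric sum, and shows that total
experimentation is at most the discounted regret. We apply this form of the
bound to multi-arm bandit problems.
\end{abstract}

Keywords: experimentation, discounting, regret, Bayesian decision problems.

\section{Introduction}

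A decision maker who cares about the future may pass over the action that
looks best today, because another one teaches her more. How much reward does
she give up in this way over her whole life? Since optimal rules can seldom be
computed, one would like an answer that does not require solving the problem.

Rosenberg, Solan and Vieille (2010, Theorem 2.1) gave such an answer. If the
discount factor is $\delta$, and the expected range of the reward is $C$, the
expected undiscounted sacrifice is at most $C\delta/(1-\delta)$, for every
prior and every information structure. That experimentation dies out is a key
step toward consensus in games with informational externalities (Rosenberg,
Solan and Vieille (2009)), and thereby toward learning in networks (Mossel, Sly
and Tamuz (2015)).

The original proof, which is the simplest one we know of, is already short. It
(i) introduces the process of conditional continuation rewards; (ii) bounds
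this process from below, almost surely, using the option of repeating a
myopically optimal action forever; (iii) writes a one-step recursion for the
process; (iv) combines the last two relations into a bound on the myopic
reward, and substitutes that bound back into the recursion; and (v) telescopes
the resulting submartingale inequality.

This note keeps the deviation in (ii), which is the idea of Rosenberg, Solan
and Vieille, and dispenses with the process, its recursion, the substitution
and the telescoping. We evaluate the deviation only \textit{ex ante}, and we
count losses relative to full information instead of rewards. Losses are
nonnegative, so the resulting inequalities can be truncated and added up as
they stand, and their sum is the theorem. The exchange of summations involved
is a standard device. Liu and Su (2020), for instance, use it to compare two
notions of regret in discounted Markov decision processes.

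The proof bounds experimentation by the discounted regret. We illustrate this
with bandit problems with a fixed number of arms, where the order
$1/(1-\delta)$ improves to $1/\sqrt{1-\delta}$.

\section{Setup and Results}

The model is that of Rosenberg, Solan and Vieille (2010). An unknown parameter
$\theta$ is drawn from a measurable space $\Theta$ according to a prior
$\prob$. In stage $n=1,2,\ldots$, the decision maker sees an observation in a
measurable space $S$, and then takes an action $a_n$ in a compact metric space
$A$. The observation is generated by an arbitrary transition probability from
$\Theta\times(S\times A)^{n-1}$ to $S$. The reward $u(\theta,a_n)$ need not be
observed. The real-valued function $u$ is jointly measurable and continuous in
the action, and both $\overline{u}(\theta):=\max_a u(\theta,a)$ and
$\underline{u}(\theta):=\min_a u(\theta,a)$ are integrable.

A decision rule $\sigma$ chooses each $a_n$ as a measurable function of the
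observations and actions that precede it. These generate the $\sigma$-field
$\calH_n$. We write $\E_\sigma$ for expectation when $\sigma$ is used. Given a
discount factor\footnote{If $\delta=0$, the \textit{ex ante} criterion ignores
all stages but the first, and optimality has to be required stage by stage. An
optimal rule is then myopic, and the theorem below reads $0\leq 0$.}
$\delta\in(0,1)$, the rule is \textit{optimal} if it maximizes
$\sum_{n\geq1}\delta^{n-1}\E_\sigma[u(\theta,a_n)]$.

The myopically optimal reward and the \textit{amount of experimentation} in
stage $n$ are
\[
\overline{u}_n:=\max_{a\in A}\E_\sigma[u(\theta,a)\mid\calH_n],
\qquad
\Delta_n:=\overline{u}_n-\E_\sigma[u(\theta,a_n)\mid\calH_n]\geq 0 .
\]
The \textit{loss} of $\sigma$ in stage $n$ is the number
\[
\ell_n:=\E[\overline{u}]-\E_\sigma[u(\theta,a_n)],
\]
which lies between $0$ and $\E[\overline{u}]-\E[\underline{u}]$. Thus, a rule
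is optimal exactly when it minimizes the \textit{discounted regret}
$\sum_{n\geq1}\delta^n\ell_n$.

\begin{theorem}\label{main}
If $\sigma$ is optimal, then
\[
\E_\sigma\left[\sum_{n\geq1}\Delta_n\right]
\;\leq\;\sum_{n\geq1}\delta^n\ell_n
\;\leq\;\left(\E[\overline{u}]-\E[\underline{u}]\right)\frac{\delta}{1-\delta}.
\]
\end{theorem}

The inequality between the outer terms is Theorem 2.1 of Rosenberg, Solan and
Vieille (2010), who also show by an example that the factor
$\delta/(1-\delta)$ cannot be lowered. They do not state the middle term,
although it can be recovered from their argument by retaining the initial
continuation reward.

\section{Proof of Theorem \ref{main}}

Set $d_n:=\E_\sigma[\Delta_n]$. Consider the rule that follows $\sigma$ before
stage $n$, takes a myopically optimal action\footnote{No measurable selection
theorem is needed. Let $(b_j)$ be dense in $A$. By continuity and dominated
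convergence, $\overline{u}_n=\sup_j\E_\sigma[u(\theta,b_j)\mid\calH_n]$ a.s.
Repeating the myopically best of $b_1,\ldots,b_J$, with ties broken by index,
is a measurable rule. It gives (\ref{compare}) with the left-hand side
$\E[\overline{u}]-\E_\sigma\left[\max_{j\leq J}
\E_\sigma[u(\theta,b_j)\mid\calH_n]\right]$, which decreases to
$\E[\overline{u}]-\E_\sigma[\overline{u}_n]=\ell_n-d_n$ as $J\to\infty$.}
in stage $n$, and repeats that action forever. It has the same losses as
$\sigma$ before stage $n$, and the loss $\ell_n-d_n$ in every stage from $n$
on. Since $\sigma$ is optimal,
\begin{equation}\label{compare}
\ell_n-d_n\;\geq\;(1-\delta)\sum_{k\geq n}\delta^{k-n}\ell_k .
\end{equation}
Add these inequalities for $n=1,\ldots,N$, and drop the nonnegative terms with
$k>N$. On the right, $\ell_k$ has the coefficient
$(1-\delta)(1+\delta+\cdots+\delta^{k-1})=1-\delta^k$. Hence
\[
\sum_{n=1}^N(\ell_n-d_n)\geq\sum_{k=1}^N(1-\delta^k)\ell_k,
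\qquad\mbox{that is,}\qquad
\sum_{n=1}^N d_n\leq\sum_{k=1}^N\delta^k\ell_k .
\]
Letting $N\to\infty$ gives the first inequality, by monotone convergence. The
second holds because $\ell_k\leq\E[\overline{u}]-\E[\underline{u}]$.
\hfill$\square$

\section{Application}

An optimal rule has the smallest discounted regret. By Theorem \ref{main}, its
experimentation is therefore bounded by the discounted regret of \textit{any}
rule, and we may pick one that is easy to analyze.\footnote{Bounding the
discounted regret of an optimal rule by that of a simple one is a familiar
step; see, e.g., Fudenberg and He (2026, Lemma A.2).}

Consider a bandit problem with $K\geq2$ arms. Given $\theta$, all outputs are
independent, and those of arm $a$ are identically distributed in $[0,1]$ with
mean $u(\theta,a)$. The decision maker observes the output of each arm she
pulls. The prior is arbitrary, so the types of the arms may be correlated.

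We use the following result of Audibert and Bubeck (2009). There is a
universal constant $c$ and, for each $K$ and each horizon $H$, a rule (called
MOSS) whose expected total output in $H$ stages falls short of $H$ times the
largest mean by at most $c\sqrt{KH}$, whatever the distributions of the arms
on $[0,1]$.

Let $H:=\lceil 1/(1-\delta)\rceil$, so that $H\leq 2/(1-\delta)$ and
$\delta^H\leq e^{-1}<1/2$. Restart MOSS every $H$ stages. The losses of this
rule in stages $jH+1,\ldots,(j+1)H$ add up to at most $c\sqrt{KH}$, and each
has weight at most $2^{-j}$ in the discounted regret. Consequently, every
optimal rule $\sigma$ satisfies
\[
\E_\sigma\left[\sum_{n\geq1}\Delta_n\right]
\;\leq\;2c\sqrt{KH}\;\leq\;3c\sqrt{\frac{K}{1-\delta}} .
\]

\begin{thebibliography}{9}

\bibitem{AB} Audibert, J.-Y. and S. Bubeck (2009), Minimax policies for
adversarial and stochastic bandits, \textit{Proceedings of the 22nd Annual
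Conference on Learning Theory}.

\bibitem{FH} Fudenberg, D. and K. He (2026), Patient learning in endogenous
environments, arXiv:2611.37896.

\bibitem{LS} Liu, S. and H. Su (2020), Regret bounds for discounted MDPs,
arXiv:2002.05138.

\bibitem{MST} Mossel, E., A. Sly and O. Tamuz (2015), Strategic learning and
the topology of social networks, \textit{Econometrica}, \textbf{83},
1755--1794.

\bibitem{RSV09} Rosenberg, D., E. Solan and N. Vieille (2009), Informational
externalities and emergence of consensus, \textit{Games and Economic
Behavior}, \textbf{66}, 979--994.

\bibitem{RSV10} Rosenberg, D., E. Solan and N. Vieille (2010), On the optimal
amount of experimentation in sequential decision problems, \textit{Statistics
and Probability Letters}, \textbf{80}, 381--385; arXiv:0907.2002.

\end{thebibliography}

\end{document}
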